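# Memory against tails: moment convergence of unbounded stochastic gradient algorithms with strongly mixing observations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We consider the stochastic gradient algorithm with non-increasing Robbins–Monro steps and no barrier. The observations are stationary and strongly mixing faster than any power. Given their marginal law and a bound on their mixing coefficients, we ask when the algorithm converges in $L^p$ for every such sequence. For the adaptive linear estimator, under a moment assumption on the message, the answer depends on one explicit number $\Lambda$. Convergence holds when $p\Lambda$ is small and fails when $p\Lambda$ is large, so all moments converge if and only if $\Lambda=0$. When the mixing bound is exponential or slower, steps ensuring quadratic mean convergence exist if and only if the observation energy satisfies Carleman's moment condition. For steps $d_1/(j+d_2)$ and mixing bounds at least $\rho^k$ with $\rho>1/16$, we find the exact critical gain. The sufficient conditions also hold for smooth convex losses with strongly convex mean.

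## I. INTRODUCTION

This paper is about the moments of the adaptive linear estimator

$$h_{j+1}=h_j+\mu_j(a_j-h_j^TX_j)X_j;\qquad a_j\in\mathbb R;\quad X_j,h_j\in\mathbb R^N.\tag{1}$$

The sequence $\xi_j=(a_j,X_j)$ is stationary, and the target $h_*$ is defined by

$$Rh_*=E(a_jX_j);\qquad R=E(X_jX_j^T).\tag{2}$$

No barrier confines $h_j$. The classical steps are

$$\mu_j=\frac{d_1}{j+d_2};\qquad d_1>0;\quad d_2\ge0.\tag{3}$$

Eweda and Macchi [1] proved almost-sure (a.s.) and quadratic mean (q.m.) convergence for observations of finite memory $M$, using moments of $|X_j|$ of order at least $24M$. They observed that a longer memory calls for higher moments, and they expected their steps to carry over to more general ergodic models. This raises the question of how light the tails must be when the memory fades at a prescribed rate.

Almost-sure convergence is known under very weak dependence assumptions [2], [3]. Moment bounds for unbounded observations have needed more structure. Guo, Ljung and Wang [4] treat small constant steps under uniform mixing and joint exponential moment bounds. Durmus et al. [5] and Borkar et al. [6] treat recursions that need not be gradients, driven by Markov chains with a multiplicative drift condition.

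There are also counterexamples. In [6], a geometrically ergodic queue makes the second moment of a scalar recursion diverge. Li and Wu [7] show that (1) with a constant step can lose all its stationary moments when a Gaussian observation is held for a geometric time. These works give sufficient conditions and particular failures, but do not locate the boundary between them.

We locate that boundary for the class of sequences with a given marginal law and a given strong mixing bound, assumed to decay faster than any power.

- Theorem 1 determines the critical moment order up to constant factors, for arbitrary tails and arbitrary non-increasing Robbins–Monro steps. It gives an exact criterion for the convergence of all moments.
- Theorem 2 shows that, for exponential or slower mixing, suitable steps exist exactly under Carleman's condition.
- Theorem 3 gives the exact critical gain in (3) when the mixing is not too fast.

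One consequence is that the result of [1] cannot be extended under its own moment assumption. If some moment of $|X_j|$ is infinite, no everywhere positive bound on the mixing coefficients guarantees q.m. convergence.

## II. THEOREMS

The positive results hold for the more general algorithm

$$h_{j+1}=h_j-\mu_j\nabla F(h_j,\xi_j),\tag{4}$$

with deterministic $h_1\in\mathbb R^N$. Three assumptions are in force throughout.

**(A.1)** A law $\nu$ and numbers $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ are given, with $k^s\alpha_k\to0$ for every $s$. The class $\mathcal C$ consists of the stationary sequences $(\xi_j)$ with marginal $\nu$ such that

$$|P(A\cap B)-P(A)P(B)|\le\alpha_k\quad\text{for }A\in\sigma(\xi_j,\ j\le n),\ B\in\sigma(\xi_j,\ j\ge n+k).$$

**(A.2)** The steps are positive and non-increasing, with $\sum\mu_j=\infty$ and $\sum\mu_j^2<\infty$.

**(A.3)** The function $F(\cdot,\xi)$ is convex, and its gradient is $Y(\xi)$-Lipschitz. Both $Y$ and $z=\nabla F(h_*,\xi)$ are integrable, $Ez=0$, and $|z|/(1+Y)$ has moments of all orders. For some $\lambda>0$ and all $v$,

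$$v^TE\nabla F(h_*+v,\xi)\ge\lambda|v|^2.$$

For (1) we always take $F=\frac12(a-h^TX)^2$ and $Y=|X|^2$. Then (A.3) holds if $a$ and $X$ are square integrable, $R$ is invertible, and $a/(1+|X|)$ has moments of all orders.

Describe the tail and the memory by

$$t(y)=-\log P(Y\ge y),\qquad\psi(k)=-\log\alpha_k\in[0,\infty].$$

With $1/\infty=0$, put

$$G_n(y)=\sum_{j=1}^n\log^+\frac{\mu_jy}2,\qquad H_n(y)=\sum_{k=0}^{n-1}\frac1{\max\{t(y),\psi(k)\}},$$

$$\boxed{\ \Lambda=\limsup_{y\to\infty}\ \sup_{n\ge1}\ \frac{G_n(y)H_n(y)}n\ }\tag{5}$$

If $Y$ is bounded, set $\Lambda=0$.

Let $p\ge1$. We say that the algorithm *converges in $L^p$ on $\mathcal C$* if, for every sequence in $\mathcal C$ and every $h_1$,

$$h_n\to h_*\ \text{ a.s.}\qquad\text{and}\qquad E\sup_n|h_n|^p<\infty.$$

This implies $E|h_n-h_*|^p\to0$. We say that it *diverges in $L^p$ on $\mathcal C$* if, for some sequence in $\mathcal C$ and Lebesgue-almost every $h_1$,

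$$\limsup_nE|h_n-h_*|^p=\infty.$$

**THEOREM 1.** — *Assume (A.1)–(A.3). There is an absolute constant $C_*$ such that, for every $p\ge1$:*

*(i) If $p\Lambda<1/2000$, algorithm (4) converges in $L^p$ on $\mathcal C$.*

*(ii) If $p\Lambda>C_*N$, algorithm (1) diverges in $L^p$ on $\mathcal C$. The factor $N$ can be dropped when $\limsup\mu_{2j}/\mu_j<1$, in particular for the steps (3).*

*Hence (1) converges on $\mathcal C$ in every $L^p$ if and only if $\Lambda=0$.*

**THEOREM 2.** — *Consider (1) under (A.1) and (A.3), with $\alpha_k\ge\rho^k$ for some $\rho>0$. Steps satisfying (A.2) and giving $L^2$ convergence on $\mathcal C$ exist if and only if*

$$\sum_{n\ge1}\big(E|X|^{2n}\big)^{-1/n}=\infty.\tag{6}$$

*If (6) fails, all steps satisfying (A.2) give divergence in $L^1$ on $\mathcal C$.*

Condition (6) is Carleman's condition from the Hamburger moment problem, applied to the law of $|X|^2$.

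**THEOREM 3.** — *Assume (A.1) and (A.3), take the steps (3), and let $\theta=\sup\{s\ge0:Ee^{sY}<\infty\}$.*

*(i) If $p\,d_1\log2<\theta$, algorithm (4) converges in $L^p$ on $\mathcal C$.*

*(ii) If $p\,d_1\log2>\theta$ and $\alpha_k\ge\rho^k$ for some $\rho>4^{-p}$, algorithm (1) diverges in $L^p$ on $\mathcal C$.*

These statements concern the whole class $\mathcal C$. A particular sequence, such as an independent one, may behave better than its class.

## III. PRACTICAL APPLICATIONS

Here we use algorithm (1), with the steps (3) unless stated otherwise.

**Equalization.** Suppose that $a_j$ is bounded and that $X_j$ is a bounded signal plus Gaussian noise of covariance $\sigma^2I$. Then $\theta=1/(2\sigma^2)$. Thus q.m. convergence holds under any mixing bound (A.1) as soon as

$$d_1\sigma^2<\frac1{4\log2}=0.36\ldots$$

**Gaussian marginals.** If $X_j$ has law $\mathcal N(0,R)$ and $\alpha_k=\rho^k$ with $1/16<\rho<1$, the threshold is $d_1\lambda_{\max}(R)=1/(4\log2)$. The usual condition for a mean square error of order $1/n$ is $d_1\lambda_{\min}(R)>1/2$. Every gain meeting it therefore gives q.m. divergence for some exponentially mixing sequence with the same marginal law.

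**Laplace-type tails.** Let $t(y)\asymp y^u$ with $0<u<1$; Laplace components give $u=1/2$. Then (6) fails, so under exponential mixing no steps (A.2) work for the whole class.

Now let $\psi(k)\asymp k(\log k)^b$ with $b>1$. Then $\sup_nH_n(y)\asymp(\log y)^{1-b}$, and this order is reached at $n\approx y^{(1+u)/2}$. At that point $G_n(y)/n\asymp\log y$, which is also its largest possible order. So $\Lambda=0$ for $b>2$ and $\Lambda=\infty$ for $b<2$. The critical mixing rate is $\exp(-k\log^2k)$.

**Lognormal-type tails.** Let $t(y)\asymp(\log y)^u$ and $\psi(k)\asymp k^b$ with $u,b>1$. Then $\sup_nH_n(y)\asymp t(y)^{1/b-1}$, reached at $n\approx t(y)^{1/b}$. So $\Lambda=0$ if $1/u+1/b<1$, and $\Lambda=\infty$ if $1/u+1/b>1$.

**Power tails.** Suppose that $m_*=\sup\{m:EY^m<\infty\}=\liminf t(y)/\log y$ is finite. For memory $M$, that is $\alpha_k=\mathbf 1_{k<M}$, we get $\Lambda=M/m_*$, which agrees with the linear growth of the moment order in [1]. If instead every $\alpha_k$ is positive, then for each fixed $n$ we have $H_n(y)=n/t(y)$ for large $y$. Hence $\Lambda=\infty$.

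## IV. PROOF OF THE THEOREMS

### IV.1. Notations

Put $v_j=h_j-h_*$, $Y_j=Y(\xi_j)$ and $Z_j=Y_j+|z(\xi_j)|$. Define

$$\Pi=\prod_{j\ge1}\max(1,\mu_jY_j-1),\qquad\Phi(y)=\prod_{j\ge1}\max(1,\mu_jy-1),$$

$$U_n=(I-\mu_nX_nX_n^T)\cdots(I-\mu_1X_1X_1^T).$$

Assumption (A.2) gives $\mu_j=O(j^{-1/2})$. The symbol $E_A$ denotes expectation when the $\xi_j$ are independent with law $\nu(\cdot\mid A)$.

For a stationary sequence, $\beta(k)$ is the total variation distance between the joint law of its restrictions to $j\le0$ and $j\ge k$ and the product of their laws. We use the following elementary facts.

- The coefficient $\beta(k)$ dominates the strong mixing coefficient.
- It is subadditive over independent sequences.
- Independent randomization at each time does not increase it.
- Changing the joint law by $\delta$ in total variation changes it by at most $3\delta$.

For a stationary binary law $P$, write $P(1^\ell)$ for the probability of ones at times $1,\dots,\ell$. The moving maximum of $g$ consecutive independent Bernoulli variables with parameter $e^{-b}$ satisfies

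$$P(1)\le ge^{-b},\qquad\beta(k)\le3ge^{-b}\,\mathbf 1_{k<g},\qquad P(1^\ell)\ge e^{-b\lceil\ell/g\rceil}.\tag{7}$$

For the middle bound, set to zero the Bernoulli variables shared by the past and the future.

### IV.2. Basic idea of the proof

An iteration amplifies the error only when $\mu_jY_j>2$. If $Y_j$ stays at level $y$ during the first $n$ iterations, the logarithm of the amplification is of order $G_n(y)$. The mixing constraint allows such a run to have probability $\exp(-Cn/H_n(y))$. Thus $\Lambda$ is the largest ratio of gain to cost for a run.

The main task is to show that no other pattern, with many levels at scattered times, does substantially better. We bound a quadratic energy of the pattern and use it to choose, from the data, where to remove a gap.

Recursive removal of deterministic gaps is the method of Bryc and Dembo [8] and of Merlevède, Peligrad and Rio [9], [10]. Our stopping argument is of Hoffmann-Jørgensen type. The counterexamples use the familiar parity device for limited independence, and a superposition of independent sequences, which is common in mixing theory [12]. Amplification by a persistent large value is also the mechanism in [6] and [7].

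### IV.3. Proof of the theorems

**Step 1 (LEMMA 1).** — *Let $r\ge1$ and $Z_1\in L^{256r}$. For every sequence in $\mathcal C$, we have $v_n\to0$ a.s., and $\sup_n|v_n|\le\Pi V$ for some $V\in L^r$.*

The proof is in Appendix I. In particular, when $Y$ has all moments, a.s. convergence holds even in our counterexamples.

**Step 2 (LEMMA 2).** — *Let $\Lambda<L\le1/2000$. Then $EY^q<\infty$ for $0<q<1/L$, and $E\,\Pi^{1/(864L)}<\infty$ for every sequence in $\mathcal C$.*

The proof is in Appendix II. Take $L=1/(2000p)$. Then $\Pi\in L^{2p}$, and $Z_1\in L^{512p}$ by (A.3) and Hölder's inequality. Lemma 1 with $r=2p$ now proves Theorem 1(i).

**Step 3 (LEMMA 3).** — *There is an absolute constant $C_0$ with the following property. Let $\phi(0)\le\phi(1)\le\dots\le\infty$, with $\phi(0)<\infty$ and $\phi(k)\ge2+\log(k+1)$. Put $S(n)=\sum_{k<n}1/\phi(k)$. For every $n$ there is a stationary binary law with*

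$$P(1)\le e^{-\phi(0)},\qquad\beta(k)\le e^{-\phi(k)}\ \ (k\ge1),\qquad P(1^n)\ge e^{-C_0n/S(n)}.$$

The proof is in Appendix III.

**Step 4 (LEMMA 4).** — *Suppose there are sets $A_i$ with $\nu(A_i)>0$, integers $n_i\to\infty$, numbers $\varepsilon_i\to0$, and stationary binary laws $P_i$ with coefficients $\beta_i$, such that*

$$P_i(1)\le\varepsilon_i\nu(A_i),\qquad\beta_i(k)\le\varepsilon_i\alpha_k\ \ (k\ge1),\qquad P_i(1^{n_i})\,E_{A_i}\|U_{n_i}\|^p\to\infty.$$

*Then (1) diverges in $L^p$ on $\mathcal C$.*

*Proof.* Pass to a subsequence with $\sum\varepsilon_i\le1/2$ and $n_i\sum_{l>i}\varepsilon_l\le1/2$. Take independent sequences $\eta^{(i)}$ with laws $P_i$. Label time $j$ by the largest $i$ such that $\eta_j^{(i)}=1$, or by $0$ if there is none. The labels are a.s. finite.

Let $\pi_i$ be the probability of label $i$, and put $\nu_i=\nu(\cdot\mid A_i)$ for $i\ge1$. Since $\sum_{i\ge1}\pi_i\nu_i\le\nu/2$, there is a probability $\nu_0$ with $\sum_{i\ge0}\pi_i\nu_i=\nu$. Given the labels, draw the $\xi_j$ independently from the corresponding laws $\nu_i$. This sequence is stationary, has marginal $\nu$, and satisfies $\beta(k)\le\alpha_k$. So it belongs to $\mathcal C$.

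The first $n_i$ labels all equal $i$ with probability at least $P_i(1^{n_i})/2$. Hence $E\|U_{n_i}\|^p\to\infty$.

Now $h_{n+1}$ is an affine function of $h_1$ with linear part $U_n$. The initial points for which $\limsup E|h_n|^p<\infty$ form an affine subspace, possibly empty. It cannot be all of $\mathbb R^N$, so it has measure zero. ∎

We shall use two lower bounds for $U_n$. First, $\|U_n\|^N\ge|\det U_n|$ gives, for $A=\{Y\ge y\}$ and $\mu_ny>2$,

$$E_A\|U_n\|^p\ge\prod_{j\le n}(\mu_jy-1)^{p/N}\ge e^{pG_n(y)/N}.\tag{8}$$

Second, fix $\kappa>0$ and cover $\mathbb R^N$ by finitely many cones $\{x:(u^Tx)^2\ge e^{-\kappa}|x|^2\}$ with $|u|=1$. For one of them, the set $A$ where $Y\ge y$ and $X$ lies in the cone satisfies $\nu(A)\ge c(\kappa,N)e^{-t(y)}$. The matrix $R_A=E_A(X_1X_1^T)$ has an eigenvalue at least $y'=e^{-\kappa}y$, and $E_AU_n=\prod_{j\le n}(I-\mu_jR_A)$. By Jensen's inequality, if $\mu_ny'>2$,

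$$E_A\|U_n\|^p\ge\prod_{j\le n}(\mu_jy'-1)^p\ge e^{pG_n(y')}.\tag{9}$$

*Proof of Theorem 1(ii).* Take $C_*=6C_0$. Let $D=N$ in general, and $D=2$ when $\limsup\mu_{2j}/\mu_j<1$. Then $p\Lambda>3C_0D$. Write $\Gamma_n(y)=n/H_n(y)$, which is non-decreasing in $n$ and at least $t(y)$. We claim that there are $y_i\to\infty$ and $n_i\to\infty$ with

$$\mu_{n_i}y_i>2,\qquad pG_{n_i}(y_i)\ge3C_0D\,\Gamma_{n_i}(y_i).\tag{10}$$

Start from pairs along which $G_n/\Gamma_n$ tends to $\Lambda$. Removing the final indices with $\mu_jy\le2$ does not decrease this ratio. If the resulting $n_i$ are unbounded, take a subsequence. Otherwise we may suppose that they equal a fixed $n$. For each fixed $n'\ge n$, as $y\to\infty$,

$$G_{n'}(y)/\Gamma_{n'}(y)=H_{n'}(y)(\log y+O(1))\ge(1-o(1))\,G_n(y)/\Gamma_n(y).$$

A diagonal choice then gives (10).

For large $i$, Lemma 3 applies to $\phi(k)=2\max\{t(y_i),\psi(k)\}$, by (A.1). It gives laws $P_i$ with

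$$P_i(1)\le e^{-2t(y_i)},\qquad\beta_i(k)\le e^{-t(y_i)}\alpha_k,\qquad P_i(1^{n_i})\ge e^{-2C_0\Gamma_{n_i}(y_i)}.$$

In the general case take $A_i=\{Y\ge y_i\}$. By (8) and (10), the product in Lemma 4 is at least $e^{C_0t(y_i)}$, which tends to infinity.

In the second case there is $\kappa>0$ such that, for large $i$,

$$G_{n_i}(y_i)\ge\lfloor n_i/2\rfloor\log(\mu_{\lfloor n_i/2\rfloor}/\mu_{n_i})\ge2\kappa n_i.$$

Therefore $G_{n_i}(e^{-\kappa}y_i)\ge G_{n_i}(y_i)/2$. Use the sets of (9), and shorten $n_i$ to the last $j\le n_i$ with $\mu_je^{-\kappa}y_i>2$. These indices still tend to infinity, and the product in Lemma 4 is again at least $e^{C_0t(y_i)}$. ∎

**Step 5. Proof of Theorem 2.** Assume (6) and fix an integer $q>4000$. The sequence $M_n=\|Y^n\|_q$ is finite and log-convex, with $M_0=1$. So $m_n=M_{n-1}/M_n$ is non-increasing. Carleman's inequality and the monotonicity of norms give

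$$e\sum m_n\ge\sum(m_1\cdots m_n)^{1/n}=\sum\|Y\|_{qn}^{-1}=\infty.$$

By Cauchy condensation, $\mu_n=\min(m_n,1/n)$ satisfies (A.2). By Markov's inequality,

$$e^{G_n(y)}\le\max_{0\le k\le n}\frac{y^k}{M_k}\le e^{t(y)/q}.$$

Since $H_n(y)\le n/t(y)$, we get $\Lambda\le1/q$. Theorem 1(i) applies with $p=2$.

Conversely, suppose that some steps (A.2) give $\Lambda<\infty$. Choose an integer $L>\Lambda$. For all $y$ above some $y_0$ and all $n$,

$$n\log(\mu_ny/2)\le L\Gamma_n(y)\le L\{t(y)+n\log(1/\rho)\}.$$

With $B=\max(2\rho^{-L},\mu_1y_0)$, it follows that

$$P(Y\ge y)\le\big(B/(\mu_ny)\big)^{n/L}\qquad\text{for all }y>0.$$

Take $n=2Lk$ and integrate. This gives $EY^k\le2(B/\mu_{2Lk})^k$. Since $\sum_k\mu_{2Lk}=\infty$, condition (6) holds.

Thus, if (6) fails, $\Lambda=\infty$ for all steps (A.2). Theorem 1(ii) then applies with $p=1$. ∎

**Step 6. Proof of Theorem 3.** For the steps (3), comparison with an integral gives

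$$\log\Phi(y)\sim d_1y\int_0^{1/2}\log(u^{-1}-1)\,du=d_1y\log2.\tag{11}$$

For non-negative non-decreasing functions $u_j$, we have the following case of Lorentz's rearrangement inequality [13]:

$$E\prod_{j\le n}u_j(Y_j)\le\int_{\mathbb R_+^n}\min_jP(u_j(Y)>s_j)\,ds=E\prod_{j\le n}u_j(Y).$$

By monotone convergence, $E\Pi^{p'}\le E\Phi(Y)^{p'}$. Under the hypothesis of (i), this is finite for some $p'>p$, and $Z_1$ has all moments. Lemma 1 and Hölder's inequality prove (i).

For (ii), choose $s$ and $\kappa>0$ with

$$\max\{\theta,\tfrac12d_1\log(1/\rho)\}<s<e^{-\kappa}p\,d_1\log2.$$

Since $\theta=\liminf t(y)/y$, there are $y_i\to\infty$ with $t(y_i)/y_i\to\theta$. Let $A_i$ be the sets of (9). Let $n_i\le d_1y_i/2$ be the last index $j$ with $\mu_je^{-\kappa}y_i>2$.

Take for $P_i$ the moving maximum (7), with $g=n_i$ and $b=sy_i$. The lower bound on $s$ gives the first two conditions of Lemma 4. By (9) and (11),

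$$P_i(1^{n_i})\,E_{A_i}\|U_{n_i}\|^p\ge e^{-sy_i}\Phi(e^{-\kappa}y_i)^p\to\infty.$$

Lemma 4 concludes the proof. ∎

## V. CONCLUSION

Under (A.1)–(A.3), the number $\Lambda$ describes how memory, tails and steps compensate for one another in the moment convergence of (1) on a mixing class. Power tails require finite memory. Exponential mixing requires Carleman's condition. Intermediate tails require the intermediate rates computed in Section III.

Two points remain open. For fixed $p$ and $0<\Lambda<\infty$, Theorem 1 leaves a constant factor undecided. Theorem 3 does not treat the case of equality.

## APPENDIX I

*(Proof of Lemma 1)*

Put $q_j(v)=\nabla F(h_*+v,\xi_j)$ and $\bar q(v)=Eq_j(v)$, so that $|q_j(v)|\le Z_j(1+|v|)$. The letter $C$ denotes deterministic constants.

By convexity and smoothness, $\Delta=q_j(v)-q_j(v')$ satisfies the standard inequality $|\Delta|^2\le Y_j\Delta^T(v-v')$. Expanding a square shows that $v\mapsto v-\mu_jq_j(v)$ is $\max(1,\mu_jY_j-1)$-Lipschitz. Hence

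$$|v_{n+1}|\le\Pi\Big(|v_1|+\mu_1\sum_{j\le n}Z_j\Big).\tag{I.1}$$

We use the following consequence of [11, Theorem 2.2]. Under (A.1), if $\zeta_j$ is a centered real function of $\xi_j$ with $|\zeta_j|\le1$, then for every integer $s\ge1$,

$$E|\zeta_{n+1}+\dots+\zeta_{n+\ell}|^{2s}\le C_s\ell^s,\tag{I.2}$$

where $C_s$ depends only on $s$ and $(\alpha_k)$.

**Good times.** For each $n$ put

$$\ell=\lfloor n^{1/4}\rfloor,\qquad I_n=\{n+1,\dots,n+\ell\},\qquad K=n^{1/32},\qquad b=\ell\mu_{n+1}\le CK^{-8}.$$

By covering dyadic shells, choose a set $\mathcal V_n$ of $O(n^2K^{2N})$ points such that each $v$ with $|v|\le e^{n^2}$ is within $K^{-2}(1+|v|)$ of $\mathcal V_n$. Put $\tilde q_j=q_j\mathbf 1_{Z_j\le K}$. Call $n$ *good* if:

(a) $Z_j\le K$ for all $j\in I_n$;

(b) $|v_{n+1}|\le e^{n^2}$;

(c) $\big|\sum_{j\in I_n}\mu_j(\tilde q_j(v)-E\tilde q_j(v))\big|\le bK^{-1}(1+|v|)$ for all $v\in\mathcal V_n$.

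Condition (a) fails with probability $O(n^{1/4-8r})$. Since

$$1+|v_{j+1}|\le(1+\mu_jZ_j)(1+|v_j|),\tag{I.3}$$

Markov's inequality for $\sum_{j\le n}Z_j$ shows that (b) fails with probability $O(n^{-256r})$. By (I.2), applied to each coordinate, (c) fails with probability $O(n^2K^{2N-4s})$ for every $s$.

Fix a large deterministic $n_0$. Let $\tau$ be the least $n\ge n_0$ from which all times are good. Then $P(\tau\ge j)\le Cj^{-6r}$, and

$$\Big\|\sum_{j\le\tau}Z_j\Big\|_r\le\sum_j\|Z_1\|_{2r}P(\tau\ge j)^{1/(2r)}<\infty.\tag{I.4}$$

**Contraction after $\tau$.** Let $n\ge\tau$, $v=v_{n+1}$ and $s=\sum_{j\in I_n}\mu_j$. By (a) and (I.3),

$$|v_j-v|\le CbK(1+|v|),\qquad n<j\le n+\ell+1.\tag{I.5}$$

The functions $\tilde q_j$ are $K$-Lipschitz, and $|E\tilde q_j(v)-\bar q(v)|\le K^{-1}(1+|v|)EZ_1^2$. So (a)–(c) and (I.5) give

$$|v_{n+\ell+1}-v+s\bar q(v)|\le CbK^{-1}(1+|v|).$$

For $n_0$ large, (A.3) gives $|v-s\bar q(v)|\le(1-\lambda s/2)|v|$. Moreover $b\le s+\delta$, where

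$$\delta=\sum_{j\in I_n}j^{1/4}(\mu_j-\mu_{j+1}).$$

The corresponding series over all $j$ converges, by summation by parts.

Partition the times after $\tau$ into consecutive blocks of the form $I_n$. Let $x_k$ be the error norm at the start of the $k$-th block. We have shown that

$$x_{k+1}\le(1-\lambda s_k/2)x_k+\varepsilon_k(s_k+\delta_k)(1+x_k).$$

Here $\sum s_k=\infty$, $\sum\delta_k\le C$ and $\varepsilon_k\to0$. For $n_0$ large, we also have $\varepsilon_k\le\min(1,\lambda/4)$.

It follows that $\max(1,x_{k+1})\le(1+2\delta_k)\max(1,x_k)$, so $\sup x_k\le C(1+x_1)$. The recursion then reads

$$x_{k+1}\le(1-\lambda s_k/2)x_k+o(s_k)+O(\delta_k),$$

which forces $x_k\to0$. By (I.5), $v_n\to0$ and $\sup_n|v_n|\le C(1+\max_{n\le\tau+1}|v_n|)$. Inequalities (I.1) and (I.4) finish the proof. ∎

## APPENDIX II

*(Proof of Lemma 2)*

If $Y$ is bounded, so is $\Pi$. Otherwise choose a large $y_0$ such that

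$$G_n(y)H_n(y)\le Ln\qquad(y\ge y_0,\ n\ge1).\tag{II.1}$$

Put $t_0=t(y_0)$, $T_j=t(Y_j)$ and $f_j(y)=\log^+(\mu_jy/2)$. Then $P(T_j\ge x)\le e^{-x}$. Since $f_j$ is non-increasing in $j$, (II.1) gives

$$f_n(y)H_n(y)\le L\qquad(y\ge y_0).\tag{II.2}$$

For $n=1$ this says that $\mu_1y/2\le e^{Lt(y)}$, which proves the assertion on $Y$.

Call $j$ *active* if $Y_j\ge y_0$ and $\mu_jY_j>2$. For $y_0$ large, an active index satisfies

$$j\le CY_j^2\le C'e^{2LT_j}\le e^{T_j/8}.\tag{II.3}$$

Hence, for $x\ge t_0$,

$$\sum_jP(j\text{ active},\ T_j\ge x)\le\sum_je^{-\max(x,\,8\log j)}\le2e^{-3x/4}.\tag{II.4}$$

Every active index has $T_j\ge t_0$, so there are a.s. finitely many of them. In the rest of this appendix, sums over $i$ and $j$ run over active indices.

**An energy bound.** Put $D_{ij}=\max\{\psi(|i-j|),T_i,T_j\}$. We claim that

$$\sum_{i\le j}\frac{f_i(Y_i)f_j(Y_j)}{D_{ij}}\le3L\sum_jf_j(Y_j).\tag{II.5}$$

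For active $i\le j$,

$$f_i(Y_i)\le f_i(Y_j)+f_j(Y_i)\mathbf 1_{Y_i>Y_j}.\tag{II.6}$$

This is clear if $Y_i\le Y_j$. Otherwise it follows from $f_i(Y_i)+f_j(Y_j)=f_i(Y_j)+f_j(Y_i)$.

Consider the first term of (II.6), with $j$ fixed. As $i$ increases from $1$ to $j$, the number $f_i(Y_j)$ does not increase and $1/\max\{\psi(j-i),T_j\}$ does not decrease. Chebyshev's sum inequality and (II.1) give

$$\sum_{i\le j}f_i(Y_j)/D_{ij}\le G_j(Y_j)H_j(Y_j)/j\le L.$$

For the second term, first fix $i$ and take the indices $i\le j<2i$ with $Y_j<Y_i$. Then $f_j(Y_i)f_j(Y_j)\le f_i(Y_i)^2$. By (II.2), these pairs contribute at most

$$f_i(Y_i)^2H_i(Y_i)\le Lf_i(Y_i).$$

Finally fix $j$ and take $i\le j/2$. Since $H_j(Y_i)\ge(j-i+1)/D_{ij}$, inequality (II.2) gives $f_j(Y_i)/D_{ij}\le2L/j$. These pairs contribute at most $Lf_j(Y_j)$. Adding the three contributions proves (II.5).

**A functional of intervals.** Give each active index the weight $w_j=f_j(Y_j)/(108L)$. For a finite interval $I$ of total weight $W(I)>0$, define

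$$J(I)=W(I)-6\sum_{i,j\in I}w_iw_j\Big(\frac3{2D_{ij}}-\frac1{W(I)}\Big)^+.$$

Set $J(I)=0$ when $W(I)=0$, including for the empty interval. The variable $J(I)$ depends only on the observations in $I$. Let $J^*=\sup_IJ(I)$.

If $I$ contains all active indices, (II.5) gives $\sum_{i,j}w_iw_j/D_{ij}\le W(I)/18$. Therefore

$$\sum_jw_j\le2J^*.\tag{II.7}$$

**Splitting an interval.** Let $x\ge1$, and let $g$ be the least integer with $\psi(g)\ge x$. Suppose that $J(I)>x$ and that $T_j<x$ for all active $j$. We show that removing a suitable window $[c,c+g)$, with $c\in I$, leaves a left interval $I'$ and a right interval $I''$ such that

$$J(I')+J(I'')\ge J(I).\tag{II.8}$$

Write $W=W(I)>x$ and

$$\Sigma=\sum_{i,j\in I,\ |i-j|<g}w_iw_j.$$

Consider the indices of $I$ that have weight at most $2W/3$ strictly to their left and at most $2W/3$ strictly to their right. Together they carry weight at least $W/3$. By averaging, one of them, $c$, satisfies

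$$\sum_{i\in I,\ |i-c|<g}w_i\le3\Sigma/W.$$

Removing $[c,c+g)$ thus loses weight at most $3\Sigma/W$, and each remaining interval has weight at most $2W/3$.

No coefficient in the quadratic part of $J$ increases. A pair counted in $\Sigma$ has $D_{ij}<x<W$. Its coefficient therefore drops by at least $1/(2W)$, whether the pair stays inside one interval or disappears. The resulting gain is at least $6\Sigma/(2W)$, which covers the loss. This proves (II.8).

**The tail of $J^*$.** For integers $x\ge0$ let $u(x)=P(J^*>x)$. By (II.4), $u(x)\le2e^{-3t_0/4}$ for all $x$.

Let $x>t_0$. Suppose that $J^*>x$ and that all active indices have $T_j<x$. Apply (II.8) to a minimal interval with $J(I)>x$. Both $J(I')$ and $J(I'')$ are at most $x$, so both are positive. For some $k\in\{0,\dots,x-1\}$ we then have

$$J(I')>k,\qquad J(I'')>x-1-k.$$

Let $\tau_k$ be the least $s$ such that some interval in $[1,s]$ has $J>k$. This index is active, so $\tau_k\le e^{x/8}$ by (II.3). Also $I''\subset[\tau_k+g,\infty)$.

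For fixed $s$, assumption (A.1) gives

$$P\big(\tau_k=s,\ J(I'')>x-1-k\text{ for some }I''\subset[s+g,\infty)\big)\le P(\tau_k=s)\,u(x-1-k)+e^{-x}.$$

Sum over $s\le e^{x/8}$ and over $k$, and use (II.4). For $x>t_0$ we obtain

$$u(x)\le2e^{-3x/4}+xe^{-7x/8}+\sum_{k=0}^{x-1}u(k)u(x-1-k).$$

Consequently the sums $Q_m=\sum_{x=0}^me^{x/2}u(x)$, with $Q_{-1}=0$, satisfy

$$Q_m\le\varepsilon(t_0)+e^{1/2}Q_{m-1}^2,$$

where $\varepsilon(t_0)\to0$ as $t_0\to\infty$. Choose $y_0$ so that $\varepsilon(t_0)\le1/8$. By induction $Q_m\le1/4$ for all $m$, and so $Ee^{J^*/2}<\infty$.

The inactive factors of $\Pi$ have product at most $\Phi(y_0)$. For the active factors use $s-1\le(s/2)^2$. With (II.7), this gives

$$\log\Pi\le\log\Phi(y_0)+432LJ^*.$$

Hence $E\,\Pi^{1/(864L)}<\infty$. ∎

## APPENDIX III

*(Proof of Lemma 3)*

For a stationary binary law $P$, let $P|_M$ be its marginal on $M$ consecutive sites.

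**Insertion.** Let $M=mg\ge2$, and divide $\{1,\dots,M\}$ into $m$ blocks of length $g$. Let $Q$ be a law on $\{0,1\}^M$ within total variation $\delta$ of $P|_M$. Assume that $Q$ and $P|_M$ agree once any one block is summed out.

Define a stationary law $P[Q]$ as follows. Cut each edge of $\mathbb Z$ independently with probability $1/M$. Fill the resulting pieces independently, using $Q$ for pieces of length exactly $M$ and $P$ for the others. Then

$$P[Q](1)\le P(1)+\delta,\qquad\beta_{P[Q]}(k)\le\beta_P(k)+6\delta\,\mathbf 1_{k<4g}.\tag{III.1}$$

The first bound is immediate. For the second, observe only the sites $j\le0$ and $j\ge k$, and put $c=\lfloor k/2\rfloor$. Modify the construction so that the pieces containing $c$ or $c+1$ are always filled from $P$. The observed law changes by at most $2\delta$.

If $k\ge4g$, the observed law does not change at all. Indeed, a modified piece that meets an observed site contains $2g-1$ consecutive unobserved sites, and hence a whole unobserved block.

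Next force a cut between $c$ and $c+1$, still filling the two adjacent pieces from $P$. This changes the observed law by at most $\beta_P(k)$ and preserves the law of each side. The two sides are now independent. This proves (III.1).

**Improving the run probabilities.** Let $m\ge2$, $M=mg$ and $b=rg\ge600(1+\log M)$. Suppose that

$$P(1^\ell)\ge e^{-r\ell-b/50}\qquad(\ell\ge1).$$

We construct a stationary law $P'$ such that, with $r'=r(1-\frac1{2m})$,

$$P'(1^\ell)\ge e^{-r'\ell-b},\qquad P'(1)\le P(1)+e^{-mb/2},\qquad\beta_{P'}(k)\le\beta_P(k)+e^{-mb/2}\mathbf 1_{k<4g}.\tag{III.2}$$

First put $P^\circ=P[P|_M]$ and $B=1+b/50$. By (III.1), this increases neither $P(1)$ nor $\beta$. For all words $w,w'$ and all $\ell\le M$,

$$P^\circ(ww')\ge M^{-1}P^\circ(w)P^\circ(w'),\qquad P^\circ(1^\ell)\ge e^{-r\ell-B}.\tag{III.3}$$

The first bound follows by requiring a cut between the two words. The second follows by requiring no cut inside the run.

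Let $\omega$ be the point mass at the word $1^g$. Set

$$\varepsilon=e^{-(m-3/4)b},\qquad Q=P^\circ|_M+\varepsilon\,(\omega-P^\circ|_g)^{\otimes m}.$$

The added term vanishes when any block is summed out. Expand the tensor power as $\sum_D(-1)^{|D|}\omega_D$, where $\omega_D$ is the product law with $P^\circ|_g$ on the blocks in $D$ and ones elsewhere.

If $|D|=d\ge1$, a word in the support of $\omega_D$ splits into the $d$ blocks of $D$ and at most $d+1$ runs of ones. By (III.3),

$$\omega_D\le M^{2d}e^{(m-d)b+(d+1)B}\,P^\circ|_M.$$

Since $mM^2e^{-b+2B}\le e^{-0.9b}$, we get

$$\varepsilon\sum_{D\ne\emptyset}\omega_D\le e^{3b/4}\sum_{d\ge1}e^{-0.9bd}\,P^\circ|_M\le P^\circ|_M.$$

Thus $Q$ is a probability law, and $Q(1^M)\ge\varepsilon$. Its distance to $P^\circ|_M$ is at most $\delta=2^{m-1}\varepsilon$, and $6\delta\le e^{-mb/2}$. So $P'=P^\circ[Q]$ satisfies the last two bounds of (III.2).

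For the first bound, write $\ell=kM+s$ with $0\le s<M$. Require the cuts to divide $[1,\ell]$ into $k$ pieces of length $M$, followed by one of length $s$ if $s>0$. This gives

$$P'(1^\ell)\ge\Big(\frac\varepsilon{eM}\Big)^kM^{-2}e^{-rs-B-1}.$$

We have $\varepsilon/(eM)\ge e^{-r'M}$, $(r-r')s\le b/2$ and $B+1+2\log M\le b/2$. This completes the proof of (III.2).

**Iteration.** Comparison with an integral gives

$$S(n)\le\frac{2n}{2+\log n}.\tag{III.4}$$

For $i\ge0$ put

$$g_i=100^i,\qquad S_i=S(400g_i),\qquad\phi_i=\phi(4g_i),\qquad c_i=10^4\prod_{l=1}^i(1-2^{-l-2})^{-1},\qquad r_i=c_i/S_i.$$

Note that $10^4\le c_i\le2\cdot10^4$. We construct stationary laws $P_i$ such that

$$P_i(1^\ell)\ge e^{-r_i(\ell+2g_i)}\qquad(\ell\ge1),\tag{III.5}$$

$$P_i(1)\le e^{-2\phi(0)}+\sum_{1\le l\le i}e^{-2\phi_l},\qquad\beta_i(k)\le\sum_{1\le l\le i,\ 4g_l>k}e^{-2\phi_l}.\tag{III.6}$$

For $P_0$ take independent variables with parameter $e^{-r_0}$. This works because $r_0\ge25\phi(0)$.

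For $i\ge1$ put $g=g_i$ and $\gamma=1-S_{i-1}/S_i$. If $\gamma>0$, then $\phi_i$ is finite, and the bound $S_i-S_{i-1}\le400g/\phi_i$ gives

$$g/S_i\ge\gamma\phi_i/400.\tag{III.7}$$

There are three cases.

1. Suppose $\gamma\le2^{-i-2}$. Then $r_i\ge r_{i-1}$, and we keep $P_i=P_{i-1}$.

2. Suppose $\gamma>1/4$. By (III.7), $b=r_ig\ge6\phi_i$. Take for $P_i$ the moving maximum (7). Since $3g\le e^{\phi_i}$, it satisfies (III.5) and (III.6).

3. Otherwise put $m=\lfloor1/(2\gamma)\rfloor$, $r=r_{i-1}$ and $b=rg$. Then $2\le m\le2^{i+1}\le g$ and $m\ge1/(4\gamma)$. Inequality (III.4) gives $b\ge600(1+\log(mg))$, and (III.7) gives $mb\ge6\phi_i$. Also $2rg_{i-1}=b/50$, so (III.2) applies to $P_{i-1}$. Since $r'\le r(1-\gamma)\le r_i$ and $b\le2r'g$, the resulting law satisfies (III.5) and (III.6).

We have $e^{-\phi(0)}<1/2$ and $\sum_{l\ge1}e^{-\phi_l}<1/2$. Hence (III.6) implies $P_i(1)\le e^{-\phi(0)}$ and $\beta_i(k)\le e^{-\phi(k)}$.

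Given $n$, take the least $i$ with $g_i\ge n$. Then $g_i\le100n$ and $S_i\ge S(n)$. By (III.5),

$$P_i(1^n)\ge\exp\big(-6\cdot10^6\,n/S(n)\big).\qquad∎$$
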